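# Random-Order Virtual Circuit Routing in Undirected Graphs Has Competitive Ratio $(\log\log m)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online congestion minimization when requests arrive in uniformly random order. For general networks the known competitive ratio is $O(\log n/\log\log n)$, and directed networks force $\Omega(\sqrt{\log n})$. We show that undirected networks are exponentially easier.

Consider any undirected graph with $m$ edges of equal capacity, known in advance, and requests with arbitrary deterministic weights. We give a randomized algorithm that routes each request on a single path and is $(\log\log m)^{O(1)}$-competitive. We also prove a lower bound of $\Omega(\log\log m)$. Both results are information-theoretic: we do not claim polynomial running time.

**Keywords and phrases** Online Algorithms, Random Order, Congestion Minimization

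## 1 Introduction

A network must commit to the route of a circuit before it knows which other circuits will be requested. Under adversarial arrivals this costs a factor $\Theta(\log n)$ in congestion on $n$-vertex networks, even on undirected grids [2, 4]. We ask how much of this loss remains when the adversary does not control the order.

**Undirected Virtual Circuit Routing.** A connected undirected multigraph $G=(V,E)$ with $m$ edges is given. Request $i$ consists of distinct vertices $o_i,d_i$ and a weight $w_i>0$. An adversary fixes the requests, which then arrive in uniformly random order. Each must receive an irrevocable $o_i$–$d_i$ path on arrival. The *congestion* is the largest total weight on an edge, and $OPT$ is its offline minimum. The algorithm knows neither $OPT$ nor the number of requests.

Thắng [27], building on Molinaro [22], gave the ratio $O(\log n/\log\log n)$ for directed graphs with stochastic loads in $[0,1]$ and optimum at least 1. The evidence for its tightness is the offline hardness of directed routing [12], which does not address undirected networks or the cost of not knowing the future. We know of no better published ratio for general undirected graphs.

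A different barrier comes from machine load balancing, where Im et al. [15] proved a square-root-logarithmic lower bound in random order. Their instances can be expressed in directed graphs, and also on parallel undirected edges if a request's load may depend on the edge. So a doubly logarithmic ratio needs both an undirected graph and edge-independent loads.

### 1.1 Our Contribution and Approach

Our main result is a $(\log\log m)^{O(1)}$-competitive algorithm for the problem above, on every graph (Theorem 11). The exponent is an absolute constant, and we place no bound on computation. A lower bound of $\Omega(\log\log m)$ holds even for unit weights (Theorem 14).

There are two consequences. At most $k$ requests in any order fixed in advance can be routed with ratio $(\log k+\log\log m)^{O(1)}$, if $k$ is known (Corollary 12). The main bound also extends to independent bounded stochastic loads under a per-edge overflow criterion (Corollary 13).

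The proof has two parts.

*Graphs in which small sets expand (Section 3).* Random order gives good concentration on polylogarithmically large sets of edges, but not on single edges. We therefore run a greedy algorithm on a potential with two layers: an exponential of each edge load, and a high power of averages of these exponentials. An edge closes when its load becomes large, and requests may bypass it by virtual *jumps*. The potential keeps the jumps so sparse that a network built in advance can serve them all.

*General graphs (Section 4).* We decompose $G$ recursively into well-linked clusters of polylogarithmic boundary. The recursion can be very deep, and every level sends traffic through the levels below it. The main task is to stop this traffic from accumulating. We route it by minimum-cost flows, whose dual potentials arrange all heavily used edges into a sequence of cuts. A width-reduction lemma removes these cuts in few steps, and the traffic entering the remaining pieces decays geometrically.

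### 1.2 Further Related Works

For random-order load balancing on $d$ unrelated machines, the optimal ratio is now known to be $\Theta(\sqrt{\log d})$. The upper bounds are due to Cheng, Feldman, Peng and Tang and to Wang, Xu and Zhang; see Ayvazo and Cohen [3] for an account and refinements. Offline, randomized rounding gives $O(\log n/\log\log n)$ for routing [25].

We reuse several ideas.

- Restarting a greedy algorithm is from [14, 22], and its odd/even form is from [27].
- Well-linked decompositions come from [24, 10]. Contracting clusters of polylogarithmic boundary is from Andrews [1] and Chuzhoy [11], who route a $1/\mathrm{polylog}\,n$ fraction of the optimal number of pairs offline. Chuzhoy and Li [13] use a related potential on partitions.
- Splitting the edges at random follows Rao and Zhou [26], and routing by random walks follows [7].
- Lemma 2 is a shattering argument [5], as used for online rounding in [19].
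- The alternation between path-like pieces and decaying traffic was inspired by Bojańczyk and Pilipczuk [6]. Our chains of hubs resemble path-of-sets systems [9].

## 2 Preliminaries

From now on $m$ is any upper bound on $|E|$ exceeding a suitable constant, and $\ell=\lceil\ln m\rceil$. We write $\tilde O(x)$ for $x(\log\ell)^{O(1)}$. All auxiliary graphs have size $m^{O(1)}$. "Whp" means failure probability at most $m^{-a}$, where the constant $a$ can be made as large as needed.

Until Theorem 11, requests are pairs of unit weight. A collection of pairs is *$\Lambda$-feasible* if it has a fractional routing of congestion at most $\Lambda$. The set of edges leaving a vertex set $A$ is $\delta A$. Subroutines are told the upper bounds in their hypotheses, and continue with arbitrary paths if a bound is violated. Every output walk is shortened to a simple path.

Twice we replace vertices by gadgets and move each arriving request end to a uniformly random unused vertex from a designated list. We call this *random placement*. The resulting injection is independent of the arrival order. Conditioned on it, we again have a fixed collection in random order.

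We use the following known results, where $n$ is the number of vertices.

- **(F1)** [21] If every cut $\delta A$ separates total demand at most $\Lambda|\delta A|$, the demands are $O(\Lambda\log n)$-feasible.
- **(F2)** [24] Every graph has a laminar family $\mathcal L$ of proper nonempty vertex sets with this property. If each $S\in\mathcal L$ separates at most $\varepsilon|\delta S|$ pairs, then each set $A$ separates $O(\varepsilon\log^3n)|\delta A|$ pairs.
- **(F3)** [16] Sample edges independently with probability $\sigma$. If every cut has at least $\ell^2/\sigma$ edges, then whp every sampled cut is within a factor 2 of its expectation.
- **(F4)** [11, 13] Of any $r$ pairs that are 1-feasible, $\Omega(r/\mathrm{polylog}\,r)$ can be routed integrally with congestion $O(1)$. Fix an integer constant $c_1$ such that this is at least an $\ell^{-c_1}$ fraction in our graphs.
- **(F5)** [17] On an even number $r$ of points, one can adaptively choose $O(\log^2r)$ bisections with this property. Whichever perfect matchings across them are returned, their union has edge expansion $\Omega(1)$.
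- **(F6)** [20] A fractional routing of congestion $\Lambda\ge1$ on paths of length at most $T$ can be rounded to congestion $O(\Lambda\log 2T)$.
- **(F7)** [8] There is a graph of maximum degree 3, with $r$ terminals and $O(r\log^2 2r)$ vertices, that routes terminal pairs online with congestion $O(x)$ if each terminal occurs at most $x$ times. (Take a strictly nonblocking network, replace high-degree vertices by trees, and split the pairs into matchings by first-fit coloring.)
- **(F8)** [23, Theorem 1] Let $P$ be a lazy symmetric irreducible chain on $Q$. If all sets of size at most $\min(4s,|Q|/2)$ have conductance at least $\phi$, then $|P^t(u,v)-1/|Q||\le1/s$ for $t\ge1+4\phi^{-2}\ln s$.

Our parameters are
$$\rho=\ell^{-9},\quad \sigma=\rho\ell^{-c_1-3},\quad \varepsilon=\sigma\ell^{-7},\quad W=\ell/\varepsilon,\quad K=\ell^4W^2,\quad \beta=\lceil2+2\log_2K\rceil .$$
In particular, $\log K=O(\log\ell)$.

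▶ **Lemma 1** (exponential rule [2]). *Each arrival offers a family of subsets of an $N$-element set. Suppose there are distributions on these families whose marginals sum to at most $\Lambda\ge1$ at each element. Let $x_v$ count the earlier choices containing $v$. Choosing a set that minimizes the sum of $(1+\frac1{2\Lambda})^{x_v}$ over its elements keeps every $x_v$ at $O(\Lambda\log2N)$, in any order.*

**Proof.** Let $\Phi$ be the sum of these weights over all elements. Compare each choice with the corresponding distribution, and bound current weights by final weights. This gives $\Phi_{\rm final}-N\le\Phi_{\rm final}/2$. ◀

▶ **Lemma 2.** *In a bounded-degree graph, a fixed sequence of distributions on vertex sets is revealed online. Each is supported on subsets of one ball of radius $r$, and the marginals sum to at most $\Lambda$ at each vertex. If $1\le r,\Lambda=\tilde O(1)$, one can choose a set from each support online so that whp every vertex is chosen $\tilde O(1)$ times.*

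**Proof.** Let $N=2^{O(r)}$ bound the size of balls of radius $8r$, and let $L=\lceil2\Lambda+\ln 9N\rceil$. Sample each distribution independently. Accept the sample if each of its vertices lies in fewer than $L$ earlier samples. Serve rejected arrivals by the exponential rule, with separate counters.

Call a vertex *full* if it eventually lies in at least $L$ samples. If a set $A$ has pairwise distances greater than $2r$, every sample meets it at most once. An exponential moment then shows that all of $A$ is full with probability at most $\exp((2\Lambda-L)|A|)\le(9N)^{-|A|}$. At most $m^{O(1)}(3N)^j$ sets of size $j$ are connected under the relation "distance at most $8r$". So whp no such connected, separated set of $\ell^2$ vertices is entirely full.

Group the balls of rejected arrivals into components under intersection. Each of these balls contains a full vertex. In one component, take a maximal set of full vertices with pairwise distances greater than $2r$. It is connected at distance $8r$, and every vertex of the component is within $4r$ of it. Thus whp each component has at most $\ell^2N$ vertices. The exponential rule acts separately on the components, so Lemma 1 bounds its load by $O(\Lambda\log(\ell^2N))$. Accepted samples add at most $L$. ◀

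## 3 An Algorithm for Graphs in Which Small Sets Expand

Call a connected graph *$K$-expanding* if its degrees are at most $K^2$ and every cut with $b\le K$ edges has a side of total degree at most $\beta b$.

**Formulation.** We first pass to a more convenient graph.

▶ **Lemma 3.** *Let $H$ be $K$-expanding with at least $K$ edges. Losing a factor $\tilde O(1)$, random-order routing of 1-feasible pairs in $H$ reduces to random-order routing of $\Lambda$-feasible pairs in a graph $H'$ with these properties.*

1. *The number $\Lambda\ge1$, the maximum degree $D$, and the number of request ends at each vertex are $\tilde O(1)$.*
2. *The vertices are partitioned into* blocks. *In the graph $\bar H$ obtained by contracting the blocks, every cut has at least $\theta K$ edges, where $1\le1/\theta=\tilde O(1)$.*
3. *Each block $Q$ has a bounded-degree spanning subgraph with a symmetric random walk $P$. For some $t=\tilde O(1)$, for $T=\ell^6$, and for all $u,v\in Q$, we have $P^t(u,v)\le2/K$ and $P^T(u,v)\ge1/(2|Q|)$.*

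**Proof.** Replace each vertex of degree $d$ by a bounded-degree expander on $d$ vertices, one for each incident edge. Call the result $H_1$, and use random placement in the gadgets. By (F1) within each gadget, the pairs are $O(\log K)$-feasible.

Given $A\subset V(H_1)$, move each gadget to its majority side. This moves $x=O(|\delta A|)$ vertices and gives a cut of $H$ with at most $|\delta A|+x$ edges. Either that cut has more than $K$ edges, or $\min(|A|,|A^c|)-x\le\beta(|\delta A|+x)$. Hence, for some $\theta=\Omega(1/\beta)$ with $\theta\le1$,
$$|\delta A|\ge\theta\min(|A|,|A^c|,K).\tag{1}$$

Put $h(s)=\theta/(10\log_2^2 2s)$. A block is a set $Q$ of at least $K$ vertices such that each nonempty $A\subset Q$ with $|A|\le|Q|/2$ sends at least $h(|A|)|A|$ edges to $Q\setminus A$. Fix a maximal family of disjoint blocks.

We claim that every nonempty set $U$ outside the blocks has $|\delta U|>\theta|U|/2$. Otherwise, split $U$ repeatedly along cuts violating the expansion condition, charging each cut to its smaller side. Each vertex pays at most $\sum_{j\ge0}h(2^j)<\theta/5$. The final pieces therefore have total boundary less than $\theta|U|$. Since $H_1$ has at least $2K$ vertices, (1) implies that some piece has more than $K$ vertices. It is a new block, a contradiction.

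By the max-flow min-cut theorem, every vertex $v$ outside the blocks has a path to a block vertex $\pi(v)$, with total congestion $\lceil2/\theta\rceil$. Set $\pi(v)=v$ inside the blocks. Let $H'$ have an edge $\pi(u)\pi(v)$ for each edge $uv$ of $H_1$, omitting loops, and map the requests by $\pi$. Routings lift back with a loss of $O(1/\theta)$, and Property 1 holds. Property 2 follows from (1). For Property 3, apply (F8) to a lazy symmetric walk on $H_1[Q]$, with $s=K$ and with $s=2|Q|$. ◀

Take $\mathcal L$ from (F2) for $\bar H$, and regard its members as unions of blocks. The *density* of a multiset of vertices with multiplicities $n(\cdot)$ is $\|P^tn\|_\infty$. Note that $\|P^sn\|_\infty$ is nonincreasing in $s$.

**Algorithm.** Run two separate copies of the following procedure, one for the odd arrivals and one for the even arrivals.

A copy records the edge loads $x_e$ and sets $y_e=(1+1/\Lambda)^{x_e}$. An edge is *open* if $y_e<W$, and closed otherwise. A *jump* is any pair of vertices. A *plan* for a request is a path between its ends whose steps are open edges or jumps, with no two jumps consecutive.

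Let $n(u)$ count the jump ends at $u$ so far, and let $\mathrm{sep}(S)$ count the jumps separated by $S$. For each vertex $v$ and each $S\in\mathcal L$, define
$$Z_v=\sum_uP^t(v,u)\Big(\sum_{e\ni u}y_e+\frac W\Lambda n(u)\Big),\qquad Z_S=\frac1{|\delta S|}\Big(\sum_{e\in\delta S}y_e+\frac W\Lambda\,\mathrm{sep}(S)\Big).$$
Choose the plan that minimizes the resulting value of
$$\Phi=\sum_vZ_v^p+\sum_{S\in\mathcal L}Z_S^p,$$
where $p$ is a large constant times $\ell$. Serve the jumps of both copies by Lemma 4, using independent randomness.

### Analysis

▶ **Lemma 4.** *Fix a sequence of jumps. Suppose that each vertex is an end of $\tilde O(1)$ jumps, that the ends have density at most $\varepsilon$, and that $\mathrm{sep}(S)\le\varepsilon|\delta S|$ for all $S\in\mathcal L$. Then the jumps can be routed online in $H'$ with congestion $\tilde O(1)$ whp.*

**Proof.** *Between blocks.* Form $\ell^{c_1+3}$ disjoint *lanes* in $\bar H$. Each edge independently joins at most one lane, and joins each particular lane with probability $\sigma$. It thus joins some lane with probability $\rho$. Independently, sample a subgraph $J$ of $\bar H$ at rate $\sigma/\ell^2$.

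By (F3) and (F1), whp the edges of $J$, viewed as pairs, are 1-feasible in every lane. Apply (F4) in successive lanes to the pairs not yet routed. After $\ell^{c_1+2}$ lanes, all are routed. Repeating this $\ell$ times gives $\ell$ paths for each edge of $J$, with total congestion $O(1)$.

By (F2), (F3) and (F1), the jumps are $O(\varepsilon\ell^6/\sigma)$-feasible in $J$, hence 1-feasible. Lemma 1 routes them in $J$ with congestion $O(\ell)$. Use the $\ell$ paths of each edge of $J$ cyclically. This routes the jumps in $\bar H$ with congestion $O(1)$, on lane edges only.

*Inside blocks.* Independently make each vertex a *port* with probability $\rho$ and a *host* with probability $\rho\ell^3$. The *terminals* are the ports and the ends of lane edges. Since $P^t\le2/K$ entrywise, Chernoff bounds give the following whp:

- The function $g_s=P^s\mathbf 1_{\rm ports}$ takes values in $[\rho/2,2\rho]$ for $s=t$, hence for all $s\ge t$.
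- The terminals have density $\tilde O(\rho)$, so a block $Q$ contains $\tilde O(\rho|Q|)$ of them.
- The hosts have density at most $2\rho\ell^3$, and $Q$ contains at least $\rho\ell^3|Q|/2$ of them.

In each block $Q$, take the network (F7) on its terminals and place the other network vertices at distinct hosts. To embed a network edge $uv$ fractionally, choose a uniform vertex of $Q$ and join both $u$ and $v$ to it by $T$-step walks conditioned on their endpoint. The law of each walk is at most twice the unconditioned law. Summed over all network edges, a vertex receives $O(1)$ expected visits at each step before $t$, and $\tilde O(\rho\ell^3)$ at each later step. The total is $\tilde O(t+T\rho\ell^3)=\tilde O(1)$. By (F6), the network has an integral embedding of congestion $\tilde O(1)$, which we fix in advance.

*Reaching ports.* For a jump end $u$, consider a $2t$-step walk conditioned to end at a port. It is at $v$ at step $s$ with probability
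$$P^s(u,v)\,g_{2t-s}(v)/g_{2t}(u).$$
The sum over all jump ends is at most $4\|n\|_\infty$ for $s\le t$, and at most $2\varepsilon/\rho\le1$ for $s>t$. Lemma 2 therefore selects these walks online so that whp each vertex lies on $\tilde O(1)$ of them.

A jump now walks to a port, follows its route in $\bar H$, and walks from a port to its other end. Each transition inside a block joins two terminals and uses the embedded network. Every terminal is used $\tilde O(1)$ times, so (F7) completes the proof. ◀

For a term $Z$ of either kind, let $a_Z(e)$ be the coefficient of $y_e$ in $Z$. Then $a_Z(e)\le4/(\theta K)$.

▶ **Lemma 5.** *For every state and every simple path $R$ in $H'$, there is a random plan between the ends of $R$ such that the increase $\Delta Z$ of each term satisfies*
$$\Delta Z\le\frac1p\ \text{ always},\qquad \mathbb E[\Delta Z]\le\frac2\Lambda\sum_{e\in R}a_Z(e)y_e .$$

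**Proof.** Define *groups* of edges as follows. Each $S\in\mathcal L$ gives the group $\delta S$, with base $S$. Each block $Q$ gives the group of all edges meeting $Q$, with base $Q$. Every $a_Z$ is supported on a single group.

Independently give each edge of $R$ a *departure mark* and a *landing mark*, each with probability $1/(4W)$. Scan $R$ from its start. At a departure-marked edge $e$, look for the last landing-marked edge $e'$ that shares a group with $e$. If it exists and comes after $e$, move to $e'$ and record a jump between ends of $e$ and $e'$ lying in that group's base. In every other case move to the next edge.

Fix a group and put $g=W\ell^2$. Departure marks can be exposed during the scan. So the probability of visiting $g$ edges of the group without seeing a departure mark on any of them is at most $\exp(-\ell^2/4)$. The same bound holds for the event that $R$ has at least $g$ edges in the group and none of the last $g$ has a landing mark.

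After the scan visits a departure-marked edge of the group, it is at or beyond the group's last landing mark. Thus, outside these two events, it visits at most $2g$ edges of the group. Condition on this bound for all groups. The condition has probability at least $1/2$, so each edge now has at most $1/W$ marks in expectation.

The visited edges and recorded jumps connect the ends of $R$. Replace closed edges by jumps, extract a path, and merge consecutive jumps. Extraction and merging increase no counter. We claim that
$$\Delta Z\le\sum_{e\text{ visited}}a_Z(e)c_e,\qquad c_e=\frac{\min(y_e,W)+W\cdot\mathrm{marks}(e)}\Lambda.\tag{2}$$

The first summand of $c_e$ pays for $e$, whether it is open or closed. For $Z_v$, a recorded jump is paid for by the marks on its two edges. For $Z_S$, a recorded jump whose base is a block is never separated. If its base is $S'\in\mathcal L$ and $S$ separates it, laminarity gives $S\subset S'$. The marked edge at the end lying in $S$ leaves $S'$, so it belongs to $\delta S$ and pays for the jump. This proves (2).

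Now $\mathbb E[c_e]\le(y_e+1)/\Lambda\le2y_e/\Lambda$. Also $c_e\le3W$, so $\Delta Z\le24gW/(\theta K)=24/(\theta\ell^2)\le1/p$. ◀

▶ **Proposition 6.** *In a $K$-expanding graph, 1-feasible pairs arriving in random order can be routed online with congestion $\tilde O(1)$ whp.*

**Proof.** If there are fewer than $K$ edges, use Lemma 1. Otherwise apply Lemma 3, and let $k$ be the number of requests.

Given the history of one copy, its next request is uniform among at least $k/2$ requests. Draw $R$ for that request from a fixed fractional routing of congestion $\Lambda$. Then $\Pr[e\in R]\le2\Lambda/k$, so the plan of Lemma 5 has $\mathbb E[\Delta Z]\le4Z/k$. Since $Z\ge1$ and $\Delta Z\le1/p$,
$$(Z+\Delta Z)^p-Z^p\le3pZ^{p-1}\Delta Z .$$
The greedy plan does at least as well. Hence each step multiplies $\mathbb E[\Phi]$ by at most $1+12p/k$.

Initially every term is at most $D$, so finally $\mathbb E[\Phi]\le m^{O(1)}D^p\exp(12p)$. By Markov's inequality, whp every term is at most $D\exp(13)$. Since $\Lambda D/W=\tilde O(\varepsilon/\ell)$, the jumps of both copies together satisfy the density and separation conditions of Lemma 4.

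Plans use each edge $O(\Lambda\log W)$ times. Every jump end is a request end or an end of an edge of the same plan. So each vertex has $\tilde O(1)$ jump ends, and Lemma 4 applies. ◀

## 4 A $(\log\log m)^{O(1)}$-Competitive Algorithm in Random-Order Setting

**Formulation.** Consider 1-feasible pairs in an arbitrary graph. We may assume maximum degree 5. To see this, replace a vertex of degree $d$ by a $2d\times2d$ grid. Attach its edges to $d$ diagonal vertices, and use the other $d$ diagonal vertices for random placement. Flow from the $i$th to the $j$th diagonal vertex follows row $i$ and column $j$, which preserves 1-feasibility.

For a bipartition $(Y_1,Y_2)$ of a set $Y$, let $b_i$ count the edges of $\delta Y$ whose inner end is in $Y_i$. A nonempty set $Y$ is a *cluster* if $|\delta Y|\le K^2$ and every bipartition satisfies
$$|E(Y_1,Y_2)|\ge\min(b_1,b_2,K^2)/(2\beta).\tag{3}$$
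Given a partition, let $\mathrm{vol}(A)$ count the pairs $(Y,e)$ where $Y$ is a part and $e\in\delta Y$ has its inner end in $A$.

▶ **Lemma 7.** *Let $S\subseteq V$.*

1. *There is a partition of $S$, called* standard, *whose parts satisfy (3) and have boundary at most $|\delta S|$, and such that $\mathrm{vol}(A)\le2\beta|\delta A|$ for every $A\subseteq S$.*
2. *There is a partition of $S$ into clusters of boundary at most $K$, such that $\mathrm{vol}(A)\le\beta|\delta A|$ for every union $A$ of parts with $|\delta A|\le K$.*

**Proof.** Let $\psi(b)=\sum_{i=1}^b(1+\log_2\min(i,2K^2))$. Its increments lie in $[1,\beta]$. For $b_1\le b_2$, comparing increments $i$ and $b_2+i$ gives
$$\psi(b_1+b_2)-\psi(b_1)-\psi(b_2)\ge\min(b_1,K^2).$$

For the first claim, minimize $\sum_Y\psi(|\delta Y|)$ over all partitions. Comparison with $\{S\}$ bounds the boundaries. Splitting a part changes the sum by at most $2\beta|E(Y_1,Y_2)|-\min(b_1,b_2,K^2)$, which gives (3). Making $A$ a part and removing it from the other parts changes the sum by at most $2\beta|\delta A|-\mathrm{vol}(A)$, which gives the volume bound.

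For the second claim, minimize over partitions with all boundaries at most $K$. The singletons form one such partition. A split violating (3) would leave both boundaries at most $|\delta Y|$, so (3) still holds. Merging the parts of $A$ is allowed, so $\mathrm{vol}(A)\le\psi(|\delta A|)\le\beta|\delta A|$. ◀

A *link* for a cluster $Y$ is a pair of its boundary edges. It is served by a walk in $G[Y]$ between their inner ends. A sequence of links has *multiplicity* $M$ if each edge occurs at most $M$ times. Let $\mu=\Theta(\log^4K)$ be an even integer with a sufficiently large constant, and put $\nu=2\beta\mu$.

▶ **Lemma 8.** *Every cluster $Y\ne V$ has $O(\log^2K)$ families of directed paths in $G[Y]$, called* wires. *Each family comes with an integer* level *for every vertex of $Y$, and the following hold.*

1. *In each family, the wires join inner ends of boundary edges, with $\mu$ wire ends assigned to each boundary edge. Each edge lies on at most $\nu$ wires of the family.*
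2. *Levels never decrease along a wire of the family. An edge between different levels lies on at least one such wire, and an edge within a level lies on at most one.*
3. *Links of multiplicity $M$ can be served online by concatenating wires, in either direction, so that each wire is used $O((1+M/\mu)\log^2K)$ times.*

*The implicit constants do not depend on $\mu\le K$.*

**Proof.** Put $\mu$ points at the inner end of each boundary edge, and play the game (F5) on them. Given a bisection, treat one half as unit sources and the other as unit sinks. The net demand across a bipartition of $Y$ is at most $\mu\min(b_1,b_2)$. By (3), there is a flow with $|f_e|\le\nu$.

Among these flows, minimize $\sum_e\max(0,|f_e|-1)$. This is a minimum-cost flow problem with integer data. It has an integral optimum and integral dual potentials, which we take as levels. By complementary slackness, an edge between different levels carries at least one unit upward, and an edge within a level has $|f_e|\le1$.

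Decompose the flow into paths and cycles. The cycles stay within levels and are discarded. The paths, including trivial ones, are the wires, and they give the matching to be returned. This proves Properties 1 and 2.

Assign the link ends at each boundary edge cyclically to its $\mu$ points. Each point receives at most $1+M/\mu$ ends. The matchings form an expander of size $K^{O(1)}$, so (F1) and Lemma 1 give Property 3. ◀

We build a rooted tree of clusters in which the children of each node partition it. The root is $V$ and the leaves are singletons. The *quotient* $H_U$ of an internal node $U$ is obtained by contracting each child, contracting $V\setminus U$ to a vertex $z$ if it is nonempty, and deleting loops.

A quotient is *good* if 1-feasible pairs arriving in random order can be routed in it online with congestion $\tilde O(1)$ whp. Quotients with $K^{O(1)}$ edges are good by Lemma 1, and $K$-expanding quotients are good by Proposition 6.

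Fix a cluster $X$ with $|\delta X|\le K$ and one of its wire families. Extend each wire by its two boundary edges, so that it starts and ends outside $X$. A *threshold* is a half-integer. A wire crosses a threshold *inside* $U\subseteq X$ if it does so on an edge of $G[U]$. The *width* of $U$ is the largest number of wires crossing one threshold inside $U$. By Lemma 8, the width also bounds the number of edges of $G[U]$ across any threshold.

▶ **Lemma 9** (width reduction). *Let $U\subseteq X$ be a cluster with $|\delta U|\le K^2/2$ and width at most $\lambda$, where $1\le\lambda\le\mu K$. With at most three levels of the tree, all having good quotients, $U$ can be refined into clusters of width at most $0.9\lambda$. Every cluster created has boundary at most $|\delta U|+\tilde O(\lambda)$.*

**Proof.** Call a set *narrow* if its width is at most $0.9\lambda$, and *wide* otherwise.

**Step 1: reducing the boundary.** Mark each level containing an inner end of an edge of $\delta U$. Cut $U$ into its marked levels and the maximal runs of unmarked levels. Take the standard partition of each piece. The quotient has $O(\beta\lambda|\delta U|)$ edges, so it is good. Children within one level have width zero, and all other children have boundary at most $2\lambda$. It remains to treat a wide cluster $U$ with $|\delta U|\le2\lambda$.

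**Step 2: hubs and side parts.** For an interval $I$ of levels, let $U_I$ be the corresponding subset of $U$. Then $|\delta U_I|\le4\lambda$. The *cost* of $I$ is the fewest edges between parts in a partition of $U_I$ into narrow sets. A single level has cost zero. Joining adjacent intervals adds at most $\lambda$ to the sum of their costs.

Sweep the levels upward, closing a *window* as soon as its cost exceeds $4\beta\lambda$. If no window closes, pass $U$ directly to Step 3. Otherwise append the leftover levels to the last window. We obtain windows $I_1,\dots,I_r$, with costs in $(4\beta\lambda,10\beta\lambda]$.

The standard partition of $U_{I_i}$ cuts at most $4\beta\lambda$ edges, so it has a wide part $\Gamma_i$. We call $\Gamma_i$ a *hub*. It has boundary at most $4\lambda$, and more than $0.9\lambda$ wires cross some threshold $\tau_i$ inside it.

The children of $U$ are the hubs and the standard parts of $U\setminus\bigcup_i\Gamma_i$, which we call *side parts*. We check that a side part $Y$ is a cluster. Since $|\delta(U_{I_i}\setminus\Gamma_i)|\le8\lambda$, Lemma 7 shows that $Y$ has at most $16\beta\lambda$ boundary ends in each window. A threshold cuts at most $\lambda$ edges of $G[Y]$. So by (3), at most $2\beta\lambda$ boundary ends of $Y$ lie on one of its two sides. Consider the first window, if any, at which the running count of boundary ends exceeds $2\beta\lambda$. At most $2\beta\lambda$ ends lie before it and at most $2\beta\lambda$ after it. Hence
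$$|\delta Y|\le20\beta\lambda.\tag{4}$$

*This quotient is good.* Its *core* consists of the hubs and $z$. By Lemma 7 and max-flow min-cut, all side parts $Y$ can simultaneously send $|\delta Y|$ paths to the core with congestion $2\beta$. At most $|\delta Y|$ requests end at $Y$, so each can take its own path. We are left with $(1+2\beta)$-feasible pairs of core vertices.

We next build a tree on the core, rooted at $z$. Consider the wires crossing $\tau_i$ inside $\Gamma_i$. For $i>1$, discard those that cross $\tau_{i-1}$ inside $U$ but not inside $\Gamma_{i-1}$. Fewer than $0.1\lambda$ are discarded. Follow each remaining wire backward from $\tau_i$ until it reaches $\Gamma_{i-1}$ or leaves $U$. For $i=1$, all of them leave $U$.

At least $0.4\lambda$ of these segments have the same destination, $\Gamma_{i-1}$ or $z$. Make it the parent of $\Gamma_i$, and associate those segments with the tree edge. Each backward step starts at a level between $\tau_{i-1}$ and $\tau_i$, where $\tau_0=-\infty$. So segments of one wire for different $i$ are edge-disjoint, and all segments together have congestion at most $\nu$.

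The subtree of $\Gamma_i$ has the form $\{\Gamma_i,\dots,\Gamma_j\}$. The set $U_{I_i\cup\dots\cup I_j}$ separates it from the rest of the core with at most $4\lambda$ edges. If this cut splits a side part, move the piece with fewer boundary ends to the other side. By (3), we obtain a cut of $H_U$ with at most $4\lambda(1+2\beta)$ edges. Therefore $O(\beta^2\lambda)$ pairs cross each tree edge.

Route the pairs along the tree, using the segments of each tree edge cyclically. Each segment is used $O(\beta^2)$ times. The total congestion is $O(\beta^2\nu)=\tilde O(1)$, in any arrival order.

**Step 3: splitting the children.** We claim that each child from Step 2 can be partitioned into narrow sets by cutting $\tilde O(\lambda)$ edges. For a hub, and for a cluster passed on directly, this follows from the cost bounds.

Let $Y$ be a side part. Call window $I_i$ *bad* if more than $0.9\lambda$ wires cross some threshold $\tau$ inside $Y$, where $\tau$ lies within $I_i$ or on its border. Fewer than $0.1\lambda$ wires cross $\tau_i$ inside $Y$. So, followed from $\tau$ toward $\tau_i$, more than $0.8\lambda$ wires leave $Y$ from a vertex whose level is in $I_i$. Thus a bad window contains at least $0.8\lambda/\nu$ boundary ends of $Y$. By (4), at most $25\beta\nu$ windows are bad.

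Cut $Y$ at the borders of the bad windows, and inside them according to their cheapest narrow partitions. Every resulting piece is narrow, and $O(\beta^2\nu\lambda)$ edges are cut. This proves the claim. Taking the standard partition of each piece gives narrow clusters and a quotient with $\tilde O(\lambda)$ edges. ◀

**The tree.** Certain clusters, all of boundary at most $K$, are called *major*. The root is major and has no wires. A non-singleton major cluster $X$ is refined as follows.

1. For each wire family of $X$ in turn, apply Lemma 9 to all current clusters with $\lambda=\mu K,\ 0.9\mu K,\dots$, until their widths are zero.
2. Split each current non-singleton cluster into one vertex and the standard parts of the remainder.
3. Partition each resulting non-singleton cluster by Lemma 7(2). Its parts are the next major clusters.

The *generation* of $X$ consists of $X$ and the nodes created above the next major clusters. It has depth $O(\log^3K)$. All its boundaries are therefore $\tilde O(K)\le K^2/2$, as Lemma 9 requires.

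The quotients in item 2 have $K^{O(1)}$ edges. Those in item 3 are $K$-expanding, by Lemma 7(2) applied to the side of a cut that avoids $z$. So every quotient is good. Item 2 ensures that the recursion ends, with $m^{O(1)}$ nodes. By item 1 and Lemma 8:

> (∗) An edge inside a next major cluster lies on at most one wire of each family of $X$.

**Algorithm.** When $(o,d)$ arrives, do the following.

1. At every internal node $U$ where $o$ and $d$ have different images in $H_U$, obtain a simple path $R_U$ from that quotient's online algorithm. Keep the edges of $R_U$ that join two children.
2. Whenever $R_U$ passes through a child, its two edges there form a link for that child. Whenever it passes through $z$, they form a link for $U$.
3. For each internal node $Y$ containing exactly one of $o,d$, create one more link for $Y$. It consists of the edge at $Y$ of the parent's path and the edge at $z$ of $R_Y$.
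4. Process the generations from the top down. Serve the links of each node using that node's own wires. In the resulting walks, erase every maximal run of edges inside a next major cluster, and replace it by a link for that cluster.
5. Output an $o$–$d$ path among the edges that were kept or remain in the walks.

### Analysis

▶ **Proposition 10.** *In every connected undirected graph with at most $m$ edges, 1-feasible pairs arriving in random order can be routed online with congestion $\tilde O(1)$, with probability at least $1-m^{-3}$. The number of pairs need not be known.*

**Proof.** *Correctness.* A run erased from a major cluster $X'$ ends where its walk leaves $X'$, or at the inner end of a boundary edge of a cluster containing $X'$. In both cases its end is incident with $\delta X'$, so the new link is well defined. Replacing runs by links preserves connectivity, and links at leaves are trivial.

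By induction up the tree, $o$ is connected to the inner end of the edge of $R_Y$ at $z$, for each internal node $Y$ containing $o$ but not $d$. The same holds for $d$. At the lowest node $U$ containing both, the path $R_U$ and its links join the two sides.

*Congestion.* Each quotient receives a fixed 1-feasible collection in random order. By a union bound, whp all quotient routings have congestion $\tilde O(1)$. Assume this holds. The links created for a node in items 2 and 3 of the algorithm involve only its own quotient and its parent's. They therefore have multiplicity $\tilde O(1)$. Only major clusters receive further links.

Suppose the links of a major cluster $X$ have multiplicity $M$, and let $X'$ be a next major cluster. By (∗) and Lemma 8, serving the links of $X$ uses an edge inside $X'$ at most $O((1+M/\mu)\log^4K)$ times. Only $\tilde O(1)$ other nodes of the generation contain that edge, and each uses it $\tilde O(1)$ times.

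The number of run ends at a vertex of $X'$ is at most the total use of its at most five edges in $G[X']$. So the links of $X'$ have multiplicity
$$M'\le C(1+M/\mu)\log^4K+A,$$
where $C$ is absolute and $A=\tilde O(1)$ does not depend on $M$. Choose $\mu\ge2C\log^4K$. Then $M'\le M/2+\mu/2+A$. By induction, $M=2A+\mu$ is a valid bound at every major cluster, however deep the tree is.

Finally, fix an edge. It can be kept in item 1 only at the unique node where it joins two children. It can survive item 4 only in the generation of the smallest major cluster containing both its ends. Each of these contributes $\tilde O(1)$ to its load. ◀

We now allow arbitrary weights. Let $OPT^*\le OPT$ be the maximum of the optimal fractional congestion and the largest weight.

▶ **Theorem 11.** *For undirected virtual circuit routing with equal capacities and deterministic weights in random order, there is a randomized online algorithm with expected congestion $(\log\log m)^{O(1)}\cdot OPT^*$.*

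**Proof.** Let $B$ be an integer power of two. Call a prefix of the input *$B$-bounded* if its value of $OPT^*$ is at most $B$. We construct an algorithm $\mathcal A_B$ that, with probability $1-O(m^{-2})$, has congestion $\tilde O(B)$ on every $B$-bounded prefix. It ignores weights above $B$.

*Large weights.* For $0\le j<\lceil\log_2\ell\rceil$, treat the weights in $(2^{-j-1}B,2^{-j}B]$ as unit pairs in the graph with $2^{j+1}$ copies of each edge. Run Proposition 10 there with edge bound $m_j=2^{j+1}m$.

In a $B$-bounded prefix these pairs are 1-feasible, so there are at most $m_j$ of them. For each $i$, the first $i$ of them are in random order, conditioned on their set. A union bound over $i\le m_j$ gives failure probability at most $m_j^{-2}$. Otherwise each of the $O(\log\ell)$ classes contributes $\tilde O(B)$.

*Small weights.* The remaining weights are at most $B/\ell$. Suppose the whole input has $k\ge1$ of them, with fractional optimum $\Lambda$. Use one copy for the odd and one for the even arrivals among them. Each copy chooses the path minimizing $\sum_e\exp(\ell x_e/B)$, where $x$ is its own load vector.

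As in Proposition 6, a fractional optimum places expected weight at most $2\Lambda/k$ on each edge for the next request. So a step multiplies the expected potential by at most $1+4\ell\Lambda/(Bk)$. Let $i^*=\min(k,\lfloor16Bk/\Lambda\rfloor)$. After $i^*$ small arrivals, the expected potential is at most $m\exp(64\ell)$. Thus each copy has congestion at most $67B$ with probability at least $1-m^{-2}$.

Suppose $i^*<k$. Duality gives edge lengths summing to 1 such that $\sum_iw_i\,\mathrm{dist}(o_i,d_i)=\Lambda$ over the small requests. Each term is at most $B/\ell$, and the first $i^*+1$ terms have expected sum at least $16B$. By the Chernoff bound for sampling without replacement, their sum exceeds $B$ with probability at least $1-m^{-2}$. In that case no $B$-bounded prefix contains more than $i^*$ small requests. This proves the claim about $\mathcal A_B$.

*Combining the scales.* A $B$-bounded prefix has total weight at most $mB$. So $\mathcal A_B$ has expected congestion $\tilde O(B)$ on the longest such prefix. At each arrival, take the least $B$ for which the current prefix is $B$-bounded. Use the path chosen by $\mathcal A_B$, simulated from the start of the input with fixed random bits. Only values $B<2\,OPT^*$ occur, and their bounds form a geometric series. ◀

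▶ **Corollary 12.** *Suppose there are at most $k$ requests, $k$ is known, and an oblivious adversary fixes their order. Then the competitive ratio is $(\log k+\log\log m)^{O(1)}$.*

**Proof.** Run the algorithm with the edge bound $\hat m=k!\,m$. Every order has probability at least $1/k!$. So on a fixed order, $\mathcal A_B$ fails with probability $O(k!/\hat m^2)=O(1/\hat m)$. The last paragraph of the preceding proof still applies. ◀

The next corollary uses effective bandwidths as in Kleinberg, Rabani and Tardos [18].

▶ **Corollary 13.** *Let the loads be independent random variables $X_i\in[0,1]$, each the same on all edges of its path, with distributions revealed on arrival. Let $0<\alpha\le1/2$ be given, and suppose some fixed routing has $\Pr[\mathrm{load}(e)>1]\le\alpha$ for every edge. In random order, without observing the loads, one can construct a routing with $\Pr[\mathrm{load}(e)>C]\le\alpha$ for every edge. Here $C$ depends only on the routing constructed, and $\mathbb E[C]=(\log\log m)^{O(1)}$.*

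**Proof.** Let $L$ be the load of an edge in the given routing. Stopping the partial sums each time they gain more than 1 shows that $\Pr[L>2j]\le\alpha^j$. Hence
$$\mathbb E[\alpha^{-L/4}]\le\sum_{j\ge0}\alpha^{j}\alpha^{-(j+1)/2}\le\alpha^{-3}.$$
So the weights $w_i=\log_{1/\alpha}\mathbb E[\alpha^{-X_i/4}]$ have optimum at most 3. Route them by Theorem 11, routing zero weights arbitrarily, and let $C_0$ be the resulting congestion. Markov's inequality gives the claim with $C=4(C_0+1)$. ◀

## 5 An $\Omega(\log\log m)$ Lower Bound

We use a nested construction in the style of the adversarial lower bounds [2, 4], with enough copies that one of them arrives in the adversary's order.

▶ **Theorem 14.** *For infinitely many $m$, there is an undirected multigraph with $m$ edges on which every randomized algorithm has random-order competitive ratio $\Omega(\log\log m)$, even for unit weights.*

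**Proof.** Let $G_0$ be a single edge, whose ends are its *poles*. The graph $G_j$ has two poles and a middle vertex, joined to each pole by two parallel copies of $G_{j-1}$. It has $4^j$ edges and $2^j$ edge-disjoint paths between its poles.

In $G_h$, choose nested copies $G_h\supset G_{h-1}\supset\dots\supset G_0$, each uniformly among the four possibilities. For $j=h,\dots,1$, batch $j$ consists of $2^{j-1}$ requests from the middle vertex of the chosen $G_j$ to its first pole. The batch fits in an unchosen copy of $G_{j-1}$, so $OPT=1$.

Suppose the batches arrive in the order $h,\dots,1$. Let $T_j$ be the expected number of paths from batches above $j$ that traverse the chosen $G_j$ from pole to pole. Such a path traverses two of its four subcopies. A path of batch $j$ traverses at least one. The next subcopy is independent of all these paths, so
$$T_{j-1}\ge T_j/2+2^{j-1}/4 .$$
Dividing by $2^{j-1}$ and summing gives $T_0\ge h/4$.

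Take $(2^h-1)!$ independent instances and glue their graphs at one pole. With probability at least $1/2$, some instance receives its batches in the stated order. This event is independent of the nested choices, and the other instances reveal nothing about them. So the expected congestion is at least $h/8$. Averaging over the choices gives a fixed input with this bound. Finally $m=4^h(2^h-1)!$, so $h=\Omega(\log\log m)$. ◀

## 6 Conclusion

On undirected networks with equal capacities, random order lowers the competitive ratio of virtual circuit routing from logarithmic to $(\log\log m)^{\Theta(1)}$. No such improvement is possible on directed networks.

Several questions remain open. Our exponent is large, and the truth may be $\Theta(\log\log m)$. The algorithm optimizes exactly over partitions and plans, so a polynomial-time version would need approximate substitutes for both. We have also not treated arbitrary edge capacities, or competitiveness for the expected maximum of stochastic loads studied in [27].
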